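# A sharp sample threshold for reconstructing high-dimensional random field models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random field model maps an input and unobserved Gaussian noise to an output in $\mathbb R^d$. We determine how many samples are needed to reconstruct its output laws in the Wasserstein-2 distance when the model is a polynomial chaos of degree $k$. The answer is $d^{k+o(1)}$, with no restriction on the number of noise variables or on how the noise is spread over directions. With $o(d^k)$ samples, no estimator improves in the worst case on predicting zero. With $d^{k+\eta}$ samples, for any $\eta>0$, the minimax error tends to zero. The proof decomposes a chaos law into concentrated components, each of which can be recognized from a single point. We also prove a finite-sample bound for general bounded fields, with constants independent of the output and noise dimensions. It gives algebraic rates for smooth models with exponentially heterogeneous noise.

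## 1. Introduction

Many tasks in uncertainty quantification require the whole distribution of a system's response. A common description is the random field model

$$y_x=f(x;\omega),\qquad x\in[0,1]^n,\tag{1.1}$$

where $\omega$ is a standard Gaussian vector. The data are pairs $(x,y_x)$, and $\omega$ is never observed. A stochastic neural network (SNN) with Gaussian weights has this form, with one noise variable per weight. So does a polynomial chaos expansion, in which $f$ is a polynomial in $\omega$. Both have been fitted to data with Wasserstein losses [XS, GE].

Xia and Shen [XS] ask whether such reconstruction scales to large output dimension $d$. They refine the bound of Fournier and Guillin [FG] for empirical measures. When the coordinate scales decay exponentially, they obtain a rate $\exp(-c\sqrt{\log N})$ from $N$ samples, with a constant depending on $d$. Lei [L] proved rates of this form in Hilbert space, and powers of $\log N$ under polynomial decay. He also showed that they are optimal for empirical measures. Minimax rates for conditional laws are known in fixed dimension [PMK, TY]. These results do not give the growth of the necessary sample size with $d$ for structured models such as polynomial chaos.

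The closest work on that question is by Chen, Li, Li and Zhang [CLLZ]. They give efficient algorithms for randomly perturbed quadratic maps of about $\sqrt d$ noise variables, and for perturbed low-rank maps of odd degree. They also show that recovering worst-case coefficients can take exponentially many samples. For recovering the law, a covering argument gives roughly $dM^k$ samples for degree $k$ and $M$ noise variables. This is $d^{k+1}$ when $M=d$, and it gives nothing when $M$ is unrestricted.

Our contributions are the following.

1. **The sample complexity exponent of a degree-$k$ chaos is exactly $k$** (Theorem 2.2). We assume nothing about latent dimension, genericity, densities or concentration. Under heterogeneous noise, $d$ can be replaced by the number of significant principal directions (Corollary 2.3).
2. **A finite-sample bound holds for all bounded fields** (Theorem 2.4). For smooth models it improves $\exp(-c\sqrt{\log N})$ to $N^{-c}$. It also gives the minimax order $\log d/\log N$ for fields with bounded noise sensitivity, which include SNNs of any size.

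Section 2 states the results. Section 3 gives an explicit estimator and examples, and Section 4 concludes. The proofs are in Appendices A–C.

## 2. Sample threshold and generalization error bound for multidimensional random field models

Outputs lie in a separable Hilbert space $\mathcal H$, such as $\mathbb R^d$. We write $W_p$ for the Wasserstein-$p$ distance and $\Pi_R$ for the projection onto the centered ball of radius $R$. On matrices and tensors, $\|\cdot\|$ is the Hilbert–Schmidt norm.

We observe $N$ independent pairs $(x_i,y_i)$, where $x_i\sim\nu$ and $y_i$ has conditional law $\mu_{x_i}$. The estimators do not need to know $\nu$. As in [XS], all fields satisfy

$$W_2(\mu_x,\mu_{x'})\le L\|x-x'\|.\tag{2.1}$$

The quantities $n$, $L$ and $\nu$ are fixed throughout.

**Definition 2.1.** The reconstruction error and the minimax risk of a class $\mathcal F$ of fields are

$$\mathcal W^2(\hat\mu,\mu)=\int W_2^2(\hat\mu_x,\mu_x)\,\nu(dx),\qquad \mathcal R_N(\mathcal F)=\inf_{\hat\mu}\sup_{\mu\in\mathcal F}\mathbb E\,\mathcal W^2(\hat\mu,\mu).$$

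A *chaos law of degree $k$* is the law of $p(\omega)$, where $p$ is an $\mathcal H$-valued polynomial of degree at most $k$ in any finite number of independent standard Gaussian variables.

Let $\mathcal F_{k,d}$ be the class of fields in $\mathbb R^d$ for which every $\mu_x$ is a chaos law of degree $k$ with $\mathbb E\|y_x\|^2\le1$. The estimator that always returns the point mass $\delta_0$ has risk at most $1$ on this class.

**Theorem 2.2.** Fix $k\ge1$ and $\eta>0$. As $d\to\infty$:

1. if $N=o(d^k)$, then $\mathcal R_N(\mathcal F_{k,d})\to1$;
2. if $N\ge d^{k+\eta}$, then $\mathcal R_N(\mathcal F_{k,d})\to0$.

Part 1 is proved in Appendix C and part 2 in Appendix A. For $k=1$ the exponent is that of Gaussian covariance estimation. In general it is the exponent of degree-$k$ regression on $d$ *observed* variables. Hiding the noise and allowing arbitrarily many noise variables therefore leaves the exponent unchanged.

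For part 2, we first reduce the number of noise variables to $O(d)$. This leaves about $d^{k+1}$ coefficients, and the main difficulty is to save the last factor $d$. Concentration of measure does not give this directly, because a chaos law need not be concentrated. For example, one scalar noise variable may multiply the whole output.

Instead, for each $\kappa\le d$, we approximate the law by a mixture whose components barely move when conditioned on $O(\kappa)$ bits of information. The mixing weights, together with one point from each component, have a description of about $\kappa d^k$ bits. Once the data have reduced the prediction error to $\kappa$ in relative entropy, this description determines the law approximately. Since it is short, the next batch of data reduces the prediction error to about $\kappa d^k/N$. A bounded number of rounds completes the proof.

**Corollary 2.3.** Let $\mathcal H$ be arbitrary, and let every $\mu_x$ be a chaos law of degree $k$ with $\mathbb E\|y_x\|^2\le1$. Let $\sigma_1^2(x)\ge\sigma_2^2(x)\ge\cdots$ be the eigenvalues of $\mathbb E[y_x\otimes y_x]$, and let $\varepsilon_d\to0$. If $N\ge d^{k+\eta}$, the minimax risk over such fields with $\sup_x\sum_{i>d}\sigma_i^2(x)\le\varepsilon_d$ tends to zero as $d\to\infty$.

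The principal directions may be unknown and may vary with $x$.

For fields that are not polynomial, we use two approximation errors:

$$\alpha_k(\mu)=\inf_{\lambda\text{ chaos law of degree }k}W_2(\mu,\lambda),\qquad \beta_H(\mu)^2=\inf_{|\mathcal Z|\le e^H}\int\min_{z\in\mathcal Z}\|y-z\|^2\,\mu(dy).$$

The first measures regularity in the noise. The second is the quantization error, which is small when the noise is heterogeneous or lies near a low-dimensional set. Both are $1$-Lipschitz for $W_2$.

**Theorem 2.4.** There are a universal constant $C$ and an estimator, depending only on $N$ and $n$, with the following property. For every field with $\|y_x\|\le1$, and all positive integers $k,H$ with

$$k\log(e+H/k)\le\tfrac1{80}\log N,\tag{2.2}$$

we have

$$\mathbb E\,\mathcal W^2(\hat\mu,\mu)\le C\Big(\int\big[\alpha_k(\mu_x)^2+\beta_H(\mu_x)^2\big]\nu(dx)+nL^2N^{-1/(2n)}+N^{-1/20}\Big).\tag{2.3}$$

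The proof is in Appendix B. An empirical measure has at most $N$ atoms, so its error is at least $\beta_{\log N}$. For fixed $k$, condition (2.2) allows $H$ to be a power of $N$.

## 3. An explicit estimator and examples

The estimator in Theorem 2.4 divides the input cube into cells and applies Algorithm 1 to the responses in each cell. The algorithm guesses discrete latent labels for a few samples and builds a generator from each guess. It then chooses among these generators with a restricted dual $W_2$ loss. This follows the pattern of sample compression [ABH] and minimum-distance selection [Y].

> **Algorithm 1.** Given $y_1,\dots,y_N$ in the unit ball, put $R=\lceil N^{1/4}\rceil$ and $t=\lceil\sqrt N\rceil$.
>
> 1. For each pair $(k,H)$ with $k\log(e+H/k)\le\frac1{40}\log N$, put $m=\lceil H^2/k\rceil$ and $\mathcal L=\{1,\dots,R\}\times\{\pm1\}^m$. Define
> $$K\big((j,a),(j',a')\big)=R\,\mathbf 1_{j=j'}\sum_{S\subset[m],\,|S|\le k}\ \prod_{i\in S}a_ia_i'.$$
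> 2. For each such pair and each $(\ell_1,\dots,\ell_t)\in\mathcal L^t$, form the law of $\Pi_1\big(t^{-1}\sum_{i\le t}K(\ell,\ell_i)y_i\big)$, with $\ell$ uniform on $\mathcal L$. Call these laws $\lambda_1,\dots,\lambda_M$.
> 3. For each $(i,j)$, take optimal Kantorovich potentials $(u,v)$ for $W_2^2(\lambda_i,\lambda_j)$ with $\int v\,d\lambda_j=0$. Put
> $$\phi_{ij}(y)=\min_{z\in\operatorname{supp}\lambda_j}\big(2\|y-z\|^2-v(z)\big).$$
> 4. Return the $\lambda_j$ that minimizes $\max_i\frac1{N-t}\sum_{l>t}\phi_{ij}(y_l)$.

In Examples 3.1–3.3, outputs lie in the unit ball and the hypotheses hold for every $x$. Constants may depend on $n$, $L$ and the stated decay parameters, but not on the output or noise dimension. Covering the unit ball of $\mathbb R^j$ gives

$$\beta_{j^2}(\mu_x)\le 3e^{-j}+\Big(\sum_{i>j}\mathbb E\,y_{x,i}^2\Big)^{1/2}.\tag{3.1}$$

**Example 3.1 (exponentially heterogeneous noise).** Suppose $(\mathbb E\,y_{x,i}^2)^{1/2}\le e^{-c_0i}$, the type of decay considered in [XS]. In (2.3), take $H=\lceil\log N\rceil^2$ and let $k$ be a small multiple of $\log N/\log\log N$.

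If $\alpha_k(\mu_x)\le Ce^{-ck}$ for all $k$, the error is $O(N^{-c'/\log\log N})$. If $\alpha_k(\mu_x)\le B^k/\sqrt{k!}$ for all $k$, the error is

$$O(N^{-c'}).$$

The second condition holds for $y_{x,i}=\sigma_i\sin(a_i(x)+\langle b_i(x),\omega\rangle)$ when $\sum_i\sigma_i^2\le1$ and the $b_i$ are uniformly bounded. Indeed, the $j$th chaos component of $\sin(a+\langle b,\omega\rangle)$ has norm at most $\|b\|^j/\sqrt{j!}$.

**Example 3.2 (power-law heterogeneity).** Fix $a>0$. Let $\mathcal G$ consist of the fields in $\ell^2$ with $\sum_{i>j}\mathbb E\,y_{x,i}^2\le j^{-2a}$ and $\alpha_j(\mu_x)\le e^{-j}$ for all $j\ge1$. For large $N$,

$$e^{-C\sqrt{\log N}}\le\mathcal R_N(\mathcal G)\le e^{-c\sqrt{\log N}}.\tag{3.2}$$

For the upper bound, let $k$ and $\log H$ be small multiples of $\sqrt{\log N}$. The lower bound is in Appendix C.

**Example 3.3 (SNNs of arbitrary size).** Let $\mathcal S_d$ consist of the fields (1.1) in $\mathbb R^d$ that are weakly differentiable in $\omega$, with $\mathbb E\|\nabla_\omega f(x;\omega)\|^2\le1$. For an SNN with independent weights $w_j\sim\mathcal N(a_j,s_j^2)$, this condition reads $\sum_js_j^2\,\mathbb E\|\partial y_x/\partial w_j\|^2\le1$. For large $d$ and $d\le N\le e^{\sqrt d}$,

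$$\mathcal R_N(\mathcal S_d)\asymp\frac{\log d}{\log N}.\tag{3.3}$$

The Hermite expansion gives $\alpha_k^2\le1/(k+1)$. The upper bound follows with $H=d^2$ and $k=\lfloor\log N/(80\log(e+d^2))\rfloor$, and is trivial if this $k$ is zero. The lower bound is in Appendix C.

**Example 3.4 (the empirical loss does not reach the threshold).** This is a version of an observation in [AGL]. Let $\mu=\mathcal N(0,I_d/d)$, let $\mu_N$ be its empirical measure, and suppose $\log N=o(d)$. Then $\max_i|\|y_i\|-1|\to0$ in probability. For an independent $z\sim\mu$,

$$\mathbb E_z\max_i\langle z,y_i\rangle\le\sqrt{2\log N/d}\,\max_i\|y_i\|.$$

Hence $W_2(\mu_N,\mu)\to\sqrt2$, whereas $W_2(\mu_N,\delta_0)\to1$. Any model that fits $\mu_N$ at least as well as the zero network has $W_2$ error at least $\sqrt2-1-o(1)$. Minimizing the empirical $W_2$ loss can thus require exponentially many samples even for $k=1$.

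## 4. Summary and conclusion

Random fields given by a degree-$k$ polynomial chaos can be reconstructed from $d^{k+o(1)}$ samples, and the exponent cannot be lowered. Heterogeneous noise replaces $d$ by an effective dimension. Combined with smooth dependence on the noise, it gives algebraic rates independent of the output dimension.

These results concern sample size, not running time. Algorithm 1 performs an exhaustive search, and its numerical exponents are not optimized. The estimator in Theorem 2.2 comes from a minimax argument, and our proof needs very large $d$. Computational lower bounds are known for related generative models [CLL]. It remains open whether $C(k,\varepsilon)d^k$ samples suffice for error $\varepsilon$, and for which subclasses an efficient training method reaches the threshold.

## Appendix A. Proof for Theorem 2.2, part 2, and Corollary 2.3

We write $\mathsf H$ for Shannon entropy and $\mathsf I$ for mutual information. Optimal couplings and singular value decompositions are chosen measurably. We repeatedly use the joint convexity of $W_1$. The main step concerns a single law.

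**Proposition A.1.** For all $k\ge1$ and $\eta,\varepsilon>0$, there are $\delta>0$ and $d_0$ such that the following holds for $d\ge d_0$ and $N\ge d^{k+\eta}$. Some estimator satisfies $\mathbb EW_1(\hat\mu,\mu)\le\varepsilon$ for every law $\mu$ on $\mathbb R^d$ within $W_1$ distance $\delta$ of a chaos law of degree $k$, where both laws have second moment at most $1$.

Fix $k$ and $\delta\in(0,1)$. Until the end of Section A.4, $C$ denotes constants depending only on $k$ and $\delta$.

### A.1. Reduction to $O(d)$ noise variables

Let $\omega=(\omega_1,\dots,\omega_T)$ consist of independent standard Gaussian blocks in $\mathbb R^m$. A *tensor on* $I\subset[T]$ is an element $A$ of $\mathbb R^d\otimes(\mathbb R^m)^{\otimes I}$, and its *order* is $|I|$. Contracting it with the blocks in $I$ gives $A(\omega_I)\in\mathbb R^d$, with $\mathbb E\|A(\omega_I)\|^2=\|A\|^2$. A map is in *normal form* if

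$$f(\omega)=\sum_{|I|\le k}A_I(\omega_I),\qquad\sum_I\|A_I\|^2\le4,$$

and all tensor entries lie in $m^{-2k}\mathbb Z$.

**Lemma A.2.** There are integers $T$ and $C_1$, depending only on $k,\delta$, such that, with $m=C_1d$, every chaos law of degree $k$ on $\mathbb R^d$ with second moment at most $1$ is within $W_2$ distance $\delta$ of the law of a map in normal form.

*Proof.* We begin with the standard multilinearization used in [DMN, GKR]. Substitute $T^{-1/2}\sum_t\omega_t$ for the argument of the polynomial, and expand its $j$th chaos component in Wick products of the blocks. The products of $j$ distinct blocks are multilinear. They carry a fraction $T(T-1)\cdots(T-j+1)/T^j\ge1-k^2/T$ of the squared norm. Discarding the other products costs at most $k/\sqrt T$ in $L^2$.

Next we shrink the blocks one at a time. By padding, we may assume that each has dimension at least $d$. Write $f=u+M\omega_t$, where $(u,M)$ depends only on the other blocks. Replace $\omega_t$ by $G\tilde\omega_t$, where $\tilde\omega_t$ is standard Gaussian in $\mathbb R^m$ and $G$ has independent $\mathcal N(0,1/m)$ entries.

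Write $M=\Sigma^{1/2}O$ with $OO^\top=I_d$. Given $G$ and the other blocks, the output is Gaussian. Its covariance changes from $\Sigma$ to $\Sigma^{1/2}S\Sigma^{1/2}$, where $S=OGG^\top O^\top$. Since $\mathbb E_G(S-I)^2=\frac{d+1}mI$,

$$\mathbb E_G\|\Sigma^{1/2}(S^{1/2}-I)\|^2\le\tfrac{d+1}m\|M\|^2.$$

Some fixed $G$ therefore changes the law by at most $\sqrt{(d+1)/m}\,\|f\|_{L^2}$ in $W_2$. After treating all blocks, round the entries, which costs at most $2^{T/2}/m$. Take $T$ large and then $C_1$ large. The total change is at most $\delta$, and the $L^2$ norm stays below $2$. ∎

### A.2. Tensors that are insensitive to conditioning

For a matrix $M$, let $\|M\|_{(r)}^2$ be the sum of its $r$ largest squared singular values. Then $\|\cdot\|_{(r)}$ is a norm. For a tensor $A$ on $I$ and nonempty $J\subset I$, let $A^{[J]}$ be the matrix whose columns are indexed by the modes in $J$. Its rows are indexed by the output mode and the modes in $I\setminus J$. For random $A$, put

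$$a_r(A)^2=\max_{\emptyset\ne J\subset I}\mathbb E\|A^{[J]}\|_{(r)}^2.$$

**Lemma A.3.** Let $\mathsf I(\omega;\zeta)\le r$, with $r$ a positive integer. There is a standard Gaussian $\omega'$, independent of $\zeta$, with the following property. Let $A$ be a random tensor on $I$, $1\le|I|\le k$, that is a function of $\zeta$ and is independent of $\omega_I$. If $\mathbb E\|A\|^2\le b^2$ and $a_r(A)\le\tau b$ with $\tau\le1$, then

$$\mathbb E\|A(\omega_I)-A(\omega_I')\|\le36k\,b\,\tau^{2^{-k}}.$$

*Proof. Step 1.* Let $A'$ be obtained from a tensor $A$ of order at least two by contracting mode $t$ with an independent standard Gaussian vector $g$. Then $\mathbb E\|A'\|^2=\mathbb E\|A\|^2$. We claim that

$$a_r(A')^2\le9\,a_r(A)\,b.\tag{A.1}$$

Iterating such a bound follows the pattern of the iterated Khintchine inequality [HP].

Condition on $A$, and write $M=A'^{[J]}=\sum_ig_iM_i$. Placing the $M_i$ side by side gives $A^{[J\cup\{t\}]}$, and stacking them gives $A^{[J]}$. Put

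$$u^2=\|A^{[J\cup\{t\}]}\|_{(r)}^2+\|A^{[J]}\|_{(r)}^2.$$

Let $P$ and $Q$ project onto the top $r$ eigenvectors of $\sum_iM_iM_i^\top$ and $\sum_iM_i^\top M_i$. Set $\tilde M_i=(1-P)M_i(1-Q)$ and $\tilde M=\sum_ig_i\tilde M_i$. Then $\mathbb E_g\|M-\tilde M\|^2\le u^2$.

Both $\sum_i\tilde M_i\tilde M_i^\top$ and $\sum_i\tilde M_i^\top\tilde M_i$ have operator norm at most $u^2/r$ and trace at most $\|A\|^2$. Wick's formula and the inequality $\operatorname{tr}(X^2)\le\|X\|^2$ give

$$\mathbb E_g\operatorname{tr}\big[(\tilde M\tilde M^\top)^2\big]\le\operatorname{tr}\Big[\Big(\sum_i\tilde M_i\tilde M_i^\top\Big)^2\Big]+2\operatorname{tr}\Big[\Big(\sum_i\tilde M_i^\top\tilde M_i\Big)^2\Big]\le\frac{3u^2\|A\|^2}r.$$

Since $\|\tilde M\|_{(r)}^4\le r\operatorname{tr}[(\tilde M\tilde M^\top)^2]$, we obtain $\mathbb E_g\|M\|_{(r)}^2\le2u^2+2\sqrt3\,u\|A\|$. Average over $A$, using $\mathbb Eu^2\le2a_r(A)^2$ and $a_r(A)\le b$. This proves (A.1).

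Consequently, the matrix $M$ obtained by contracting all modes of $I$ but one satisfies

$$\big(\mathbb E\|M\|_{(r)}^2\big)^{1/2}\le9b\,\tau^{2^{-k}}.\tag{A.2}$$

*Step 2.* The law of $\omega_t$ given $(\zeta,\omega_{<t})$ is almost surely absolutely continuous. Apply to $\omega_t$ the optimal transport map from this law to the standard Gaussian, and call the result $\omega_t'$. Then $\omega_t'$ is a function of $(\zeta,\omega_{\le t})$ and is independent of $(\zeta,\omega_{<t})$. It follows that $\omega'_{>t}$ is standard Gaussian and independent of $(\zeta,\omega_{\le t})$ for each $t\ge0$.

Talagrand's inequality [T] states that $W_2^2(\lambda,\gamma)\le2\,\mathrm{KL}(\lambda\|\gamma)$ for the standard Gaussian measure $\gamma$. With the chain rule, it gives

$$\sum_t\mathbb E\|\omega_t-\omega_t'\|^2\le2\,\mathsf I(\omega;\zeta)\le2r.$$

Put $\omega^t=(\omega_{\le t},\omega'_{>t})$. For each $t$, the vector $\omega^t_I$ is standard Gaussian and independent of $A$. For $t\in I$,

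$$A(\omega^t_I)-A(\omega^{t-1}_I)=M(\omega_t-\omega_t'),$$

where $M$ satisfies (A.2). Each of $\omega_t$ and $\omega_t'$, taken separately, is independent of $M$.

Write $M=M'+M''$, where $M'$ is the rank-$r$ singular value truncation. Then $\|M'\|=\|M\|_{(r)}$ and $\|M''\|_{\rm op}\le\|M\|_{(r)}/\sqrt r$. Use independence for $M'$ and Cauchy–Schwarz for $M''$ to get

$$\mathbb E\|M(\omega_t-\omega_t')\|\le(2+\sqrt2)\big(\mathbb E\|M\|_{(r)}^2\big)^{1/2}.$$

Summing over $t\in I$ finishes the proof. ∎

### A.3. Decomposition into concentrated components

The next lemma uses an energy-decrement argument, as do regularity lemmas for Gaussian polynomials [DS, DMN]. See [HMP, J] for related structure theorems, and [A, E] for other decompositions into concentrated measures. Here we need constants independent of $d$ and a short description of the mixing variable.

For a map $g$, write $[g]$ for the law of $g(\xi)$, where $\xi$ is a fresh standard Gaussian vector.

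**Lemma A.4.** Let $\theta$ take finitely many values and be independent of $\omega$, and let each $f_\theta$ be in normal form. Let $d\ge C$ and $1\le\kappa\le d$. There are an integer $r$, a function $\theta_0$ of $\theta$, a discrete variable $s=s(\theta_0,\omega)$, and maps

$$g_{\theta,s}=g^{\rm top}_\theta+g^{\rm low}_{\theta_0,s},\qquad\|g^{\rm top}_\theta\|_{L^2}\le2,$$

with the following properties.

**(a)** $\mathsf H(\theta_0)\le C\kappa d^k\log d$ and $\kappa+\mathsf H(s)\le r/2$.

**(b)** $\mathbb EW_1\big([f_\theta],\sum_\sigma\mathbb P(s=\sigma\mid\theta_0)[g_{\theta,\sigma}]\big)\le\delta$.

**(c)** If $\xi$ is standard Gaussian and independent of $(\theta,s)$, and $\mathsf I(\xi;Z\mid\theta,s)\le r$, then

$$\mathbb EW_1\big(\operatorname{Law}(g_{\theta,s}(\xi)\mid\theta,s,Z),[g_{\theta,s}]\big)\le\delta.$$

*Proof. Constants.* Put $b_k=2$ and $S_{k+1}=0$. For $j=k,\dots,1$, choose $\tau_j\in(0,1]$ with $36k\,b_j\tau_j^{2^{-k}}\le2^{-T-1}\delta$, and set

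$$S_j=S_{j+1}+(S_{j+1}+1)\,2^{T+1}\tau_j^{-2},\qquad b_{j-1}=2+2S_jb_j.$$

Let $\varepsilon_0=\delta/(4S_1b_1)$. Let the integer $C_0$ bound the entropy of every integer-valued variable with second moment at most $\varepsilon_0^{-2}$.

*Procedure.* Start with the tensors $A_I$ of $f_\theta$, an empty record $s$, and $r=\lceil2\kappa\rceil$. We maintain the property

$$A_I\text{ is a function of }(\theta,s),\text{ and also a function of }(\theta,\omega_{I^c}).\tag{A.3}$$

Stop if $a_r(A_I)\le\tau_{|I|}b_{|I|}$ for every nonempty $I$. Otherwise choose $I$ and $J$ that violate this bound, and let $j=|I|$. This choice depends only on expectations, so it is deterministic.

Let $\Lambda$ be a best Hilbert–Schmidt approximation of $A_I^{[J]}$ from the following set.

- If $j<k$, use all matrices of rank at most $r$.
- If $j=k$, use the matrices $PQ^\top$, where $P,Q$ have $r$ columns and entries in $[-2,2]\cap m^{-2k}\mathbb Z$.

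Both sets contain zero, so $\|A_I-\Lambda\|\le\|A_I\|$ and $\|\Lambda\|\le2\|A_I\|$.

Write the singular value decomposition as $\Lambda=\sum_lB_l\otimes e_l$, with at most $r$ terms. The $B_l$ are orthogonal tensors on $I\setminus J$, and the $e_l$ are orthonormal in $(\mathbb R^m)^{\otimes J}$. Put $z_l=e_l(\omega_J)$, and round it toward zero to $\hat z_l\in\varepsilon_0\mathbb Z$. Append these numbers to $s$, padded with zeros to length $r$. Then update

$$A_I\leftarrow A_I-\Lambda,\qquad A_{I\setminus J}\leftarrow A_{I\setminus J}+\sum_l\hat z_lB_l,\qquad r\leftarrow(1+2C_0)r.$$

Property (A.3) is preserved. It also gives $\mathbb E[z_l^2\mid\theta,\omega_{I^c}]\le1$. The step therefore has three effects:

- The entropy of $s$ grows by at most $C_0$ times the old $r$, so $\kappa+\mathsf H(s)\le r/2$ is preserved.
- The tensor added to $A_{I\setminus J}$ has $L^2$ norm at most $\|\Lambda\|_{L^2}$.
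- The sum $\sum_IA_I(\omega_I)$ changes by $\sum_l(\hat z_l-z_l)B_l(\omega_{I\setminus J})$, whose $L^2$ norm is at most $\varepsilon_0\|\Lambda\|_{L^2}$.

*Termination.* Tensors of order $k$ never receive additions. They remain functions of $\theta$, and their norms do not increase. Their matrices $A_I^{[J]}$ have at most $m^k$ rows and $m^k$ columns, because $d\le m$ and $J\ne\emptyset$. Rounding the two factors of the truncated singular value decomposition changes it by at most $4m^{-k}$. Hence, for $d\ge C$, every step of order $j$ lowers $\mathbb E\|A_I\|^2$ by at least $\tau_j^2b_j^2/2$.

By downward induction on $j$, tensors of order $j$ have $L^2$ norm at most $b_j$, and there are at most $S_j$ steps of order at least $j$. Indeed, such a tensor receives at most $S_{j+1}$ additions, each of norm at most $2b_{j+1}$. In any stretch without a step of higher order, it receives none. Such a stretch contains at most $2^{T+1}\tau_j^{-2}$ steps of order $j$.

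The procedure thus stops after at most $S_1$ steps, with $r\le C\kappa$.

*Conclusion.* Let $g_{\theta,s}$ be the map defined by the final tensors, and let $g_\theta^{\rm top}$ be its part of order $k$. Then

$$\|f_\theta(\omega)-g_{\theta,s}(\omega)\|_{L^2}\le2S_1b_1\varepsilon_0=\delta/2.\tag{A.4}$$

Let $\theta_0$ list the original tensors of order less than $k$ and the matrices $\Lambda$ removed at steps of order $k$. It is described by $O(\kappa m^k)$ numbers in $[-2,2]\cap m^{-2k}\mathbb Z$, which proves (a). By induction over the steps, $s$ is a function of $(\theta_0,\omega)$, and the lower-order tensors are functions of $(\theta_0,s)$.

Apply Lemma A.3 with $\zeta=(\theta,s)$. This is allowed by (A.3) and $\mathsf I(\omega;\theta,s)\le\mathsf H(s)\le r$. Summing over $I$ gives $\mathbb E\|g_{\theta,s}(\omega)-g_{\theta,s}(\omega')\|\le\delta/2$, with $\omega'$ independent of $(\theta,s)$. Together with (A.4), this proves (b). For (c), apply Lemma A.3 to $\xi$ and $\zeta=(\theta,s,Z)$. ∎

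### A.4. Learning from successively shorter descriptions

Let $X$ be an integrable random vector, and put $\lambda_\vartheta=\operatorname{Law}(X\mid\vartheta)$. Call $(\vartheta,X)$ *$(r,\delta')$-stable* if, for every random variable $Z$ on any extension of the probability space,

$$\mathsf I(X;Z\mid\vartheta)\le r\quad\Longrightarrow\quad\mathbb EW_1\big(\operatorname{Law}(X\mid\vartheta,Z),\lambda_\vartheta\big)\le\delta'.$$

The next lemma gives conditions under which one point identifies a stable component.

**Lemma A.5.** Let $(\vartheta,X)$ be $(r,\delta')$-stable, and let $\mathcal D$ be conditionally independent of $X$ given $\vartheta$. Suppose that some $Y$ satisfies $\mathbb E\|X-Y\|\le\varepsilon'$ and $\mathsf I(\vartheta;Y\mid\mathcal D)\le r/2$. Then there is a function $\psi$, with values in probability measures, such that

$$\mathbb EW_1\big(\psi(X,\mathcal D),\lambda_\vartheta\big)\le6\varepsilon'+8\delta'.$$

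*Proof.* All distances in this proof are expected $W_1$ distances. Let $(\vartheta',X')$ be a conditionally independent copy of $(\vartheta,X)$ given $(Y,\mathcal D)$. Data processing gives

$$\mathsf I(\vartheta,X;\vartheta'\mid\mathcal D)\le\mathsf I(Y;\vartheta'\mid\mathcal D)\le r/2.\tag{A.5}$$

Thus $\mathsf I(X;\mathcal D,\vartheta'\mid\vartheta)\le r/2$. Given $(\vartheta,\vartheta',\mathcal D)$, the law of $X$ is therefore within $\delta'$ of $\lambda_\vartheta$. By symmetry, the law of $X'$ is within $\delta'$ of $\lambda_{\vartheta'}$. Since $\mathbb E\|X-X'\|\le2\varepsilon'$,

$$\mathbb EW_1(\lambda_\vartheta,\lambda_{\vartheta'})\le2\varepsilon'+2\delta'.\tag{A.6}$$

Draw $\vartheta''$ from $\operatorname{Law}(\vartheta'\mid X,\mathcal D)$, independently of everything else given $(X,\mathcal D)$. By (A.5),

$$\mathsf I(X;\vartheta''\mid\vartheta,\vartheta',\mathcal D)\le\mathsf I(X;\vartheta''\mid\mathcal D)=\mathsf I(X;\vartheta'\mid\mathcal D)\le r/2.$$

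So $Z=(\mathcal D,\vartheta',\vartheta'')$ satisfies $\mathsf I(X;Z\mid\vartheta)\le r$. By stability and (A.6), $\operatorname{Law}(X\mid\vartheta,Z)$ is within $2\varepsilon'+3\delta'$ of $\lambda_{\vartheta'}$. By convexity, so is $\operatorname{Law}(X\mid Z)$.

The law of $(X,\mathcal D,\vartheta',\vartheta'')$ is symmetric in its last two entries. Hence $\operatorname{Law}(X\mid Z)$ is also within $2\varepsilon'+3\delta'$ of $\lambda_{\vartheta''}$. With (A.6), this gives $\mathbb EW_1(\lambda_\vartheta,\lambda_{\vartheta''})\le6\varepsilon'+8\delta'$. Take $\psi(X,\mathcal D)=\mathbb E[\lambda_{\vartheta''}\mid X,\mathcal D]$. ∎

*Proof of Proposition A.1. Step 1: reduction to a prior.* Project each sample onto the ball of radius $1/\delta$ and round it to a finite $\delta$-net $\mathcal Y$ of that ball. This changes $\mu$ by at most $2\delta$ in $W_1$. By Lemma A.2, each rounded law is within $4\delta$ of $[f]$ for some $f$ in normal form.

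The maps from $\mathcal Y^N$ to probability measures on $\mathcal Y$ form a compact convex set, on which each risk is continuous and convex. By the minimax theorem [S], it suffices to bound the Bayes risk uniformly over finitely supported priors on the rounded laws.

Fix such a prior. Write $\theta$ for its parameter, $\mu_\theta$ for the rounded law, and $f_\theta$ for the associated map. Let $\mathcal D_t$ denote the first $t$ rounded samples. A *hint* is a random variable $U$ that is conditionally independent of the samples given $\theta$. Define

$$e(U,t)=\inf_{\hat\mu}\mathbb EW_1\big(\hat\mu(U,\mathcal D_t),\mu_\theta\big),$$

where $\hat\mu$ may be any law on $\mathbb R^d$. This quantity is nonincreasing in $t$. Put $\ell=\lceil2/\eta\rceil$ and $N_0=\lfloor N/(\ell+1)\rfloor$.

*Step 2: prediction.* Suppose $\mathsf I(U;\theta)\le\kappa N_0$ and $t+N_0\le N$. As in [YB], the chain rule gives $t'\in[t,t+N_0)$ with $\mathsf I(U;y_{t'+1}\mid\mathcal D_{t'})\le\kappa$. Put

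$$\mathcal D=\mathcal D_{t'},\qquad q=\mathbb E[\mu_\theta\mid U,\mathcal D],\qquad\bar q=\mathbb E[\mu_\theta\mid\mathcal D].$$

Then

$$\mathbb E\,\mathrm{KL}(q\|\bar q)\le\kappa,\qquad\mathbb EW_1(q,\mu_\theta)\le2e(U,t).\tag{A.7}$$

For the second inequality, note that convexity gives $\mathbb EW_1(q,\hat\mu)\le\mathbb EW_1(\mu_\theta,\hat\mu)$ for every $\hat\mu(U,\mathcal D)$.

*Step 3: shortening the hint.* Suppose in addition that $1\le\kappa\le d$. We construct a hint $U'$ with

$$\mathsf I(U';\theta)\le C\kappa d^k\log d,\qquad e(U',t+N_0)\le12\,e(U,t)+66\delta.\tag{A.8}$$

Apply Lemma A.4, taking $\omega$ and $\xi$ independent of each other and of $\theta$, $U$ and the samples. Let $V$ be $g^{\rm top}_\theta(\xi)$ rounded toward zero to the grid $(\delta/\sqrt d)\mathbb Z^d$. Set

$$U'=(\theta_0,\xi,V),\qquad\vartheta=(\theta,s),\qquad X=V+g^{\rm low}_{\theta_0,s}(\xi).$$

We have $\mathsf H(V)\le Cd\log d$, and $\xi$ is independent of $\theta$. So the first bound in (A.8) follows from (a).

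Since $\|X-g_{\theta,s}(\xi)\|\le\delta$, property (b) shows that $\tilde\mu_\theta=\operatorname{Law}(X\mid\theta)$ satisfies

$$\mathbb EW_1(\tilde\mu_\theta,\mu_\theta)\le6\delta.\tag{A.9}$$

Property (c) shows that $(\vartheta,X)$ is $(r,3\delta)$-stable. Indeed, any $Z$ can be realized conditionally independently of $\xi$ given $(\vartheta,X)$, and then $\mathsf I(\xi;Z\mid\vartheta)=\mathsf I(X;Z\mid\vartheta)$.

Given $(\theta,U,\mathcal D)$, couple $X$ optimally with a variable $Y$ of law $q$. By (A.7) and (A.9), $\mathbb E\|X-Y\|\le2e(U,t)+6\delta$. Moreover,

$$\mathsf I(\vartheta;Y\mid\mathcal D)\le\mathsf I(\theta,U;Y\mid\mathcal D)+\mathsf H(s)=\mathbb E\,\mathrm{KL}(q\|\bar q)+\mathsf H(s)\le r/2.$$

Lemma A.5 gives $\psi$ with $\mathbb EW_1(\psi(X,\mathcal D),\lambda_\vartheta)\le12e(U,t)+60\delta$. Consider

$$\hat\mu=\sum_\sigma\mathbb P(s=\sigma\mid\theta_0)\,\psi\big(V+g^{\rm low}_{\theta_0,\sigma}(\xi),\mathcal D\big).$$

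This depends only on $(U',\mathcal D)$. It equals $\mathbb E[\psi(X,\mathcal D)\mid\theta,\xi,\mathcal D]$, while $\tilde\mu_\theta=\mathbb E[\lambda_\vartheta\mid\theta,\xi,\mathcal D]$. Convexity and (A.9) give the second bound in (A.8).

*Step 4: iteration.* For large $d$, we have $Cd^k\log d\le d^{-1/\ell}N_0$. The initial hint $U_0=f_\theta$ satisfies

$$e(U_0,0)\le4\delta,\qquad\mathsf I(U_0;\theta)\le Cd^{k+1}\log d\le d^{1-1/\ell}N_0.$$

Apply (A.8) with $\kappa=d^{1-j/\ell}$ for $j=1,\dots,\ell$. Each round multiplies $e+6\delta$ by at most $12$. We obtain a hint $U_\ell$ with

$$e(U_\ell,\ell N_0)\le10\cdot12^\ell\delta,\qquad\mathsf I(U_\ell;\theta)\le d^{-1/\ell}N_0.$$

Apply Step 2 once more, with $\kappa=d^{-1/\ell}$. The estimator $\bar q$ uses no hint and is supported on $\mathcal Y$. By (A.7) and Pinsker's inequality,

$$\mathbb EW_1(\bar q,\mu_\theta)\le20\cdot12^\ell\delta+2\delta^{-1}d^{-1/(2\ell)}.$$

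No constant depends on the prior, and $\ell$ does not depend on $\delta$. Add the rounding error $2\delta$, choose $\delta$ small, and then choose $d_0$ large. ∎

### A.5. From one law to a random field

Partition $[0,1]^n$ into cubes of side $h$, where $1/h$ is an integer. Let $\mu_Q$ be the law of the response given that the input lies in the cell $Q$. By (2.1) and convexity,

$$W_2(\mu_Q,\mu_x)\le L\sqrt n\,h\qquad(x\in Q).\tag{A.10}$$

Call a cell *sparse* if it contains fewer than $N'$ inputs. Among $N+1$ inputs, at most $h^{-n}N'$ lie in cells containing at most $N'$ of them. By exchangeability,

$$\mathbb E\,\nu(\text{union of sparse cells})\le h^{-n}N'/N.\tag{A.11}$$

On sparse cells we return $\delta_0$. Conditionally on the cell labels, every other cell supplies $N'$ independent samples from $\mu_Q$.

*Proof of Theorem 2.2, part 2.* Use Proposition A.1 with $\eta/2$ in place of $\eta$, and put $N'=2\lceil d^{k+\eta/2}\rceil$. Fix $h$ with $L\sqrt n\,h\le\min(\delta,\varepsilon)$. Then (A.11) tends to zero. On nonsparse cells we obtain $\hat\mu_Q$ with $\mathbb EW_1(\hat\mu_Q,\mu_x)\le2\varepsilon$.

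Gaussian hypercontractivity [O] gives $\|p\|_{L^4}\le3^{k/2}\|p\|_{L^2}$ for scalar polynomials of degree at most $k$. By Minkowski's inequality, $\mathbb E\|y_x\|^4\le9^k$. On the ball of radius $R$ we have $W_2^2\le2RW_1$. Therefore

$$W_2^2\big((\Pi_R)_\#\hat\mu_Q,\mu_x\big)\le4R\,W_1(\hat\mu_Q,\mu_x)+2\cdot9^kR^{-2}.\tag{A.12}$$

Thus $\limsup\mathcal R_N(\mathcal F_{k,d})\le8R\varepsilon+2\cdot9^kR^{-2}$. Let $\varepsilon\to0$ and then $R\to\infty$. ∎

*Proof of Corollary 2.3.* In a nonsparse cell, let $\Sigma$ be the second-moment operator of $\mu_Q$. Let $\hat\Sigma$ be its empirical version from $N'/2$ samples. Let $P$ and $\hat P$ project onto their top $d$ eigenvectors. By (A.10), $\operatorname{tr}\Sigma(1-P)\le(\varepsilon+\sqrt{\varepsilon_d})^2$. Also,

$$\mathbb E\operatorname{tr}\Sigma(P-\hat P)\le\sqrt{2d}\;\mathbb E\|\Sigma-\hat\Sigma\|\le2\cdot3^k\sqrt{d/N'}\to0.$$

The image of a chaos law under $\hat P$ is a chaos law of the same degree in dimension at most $d$. Apply Proposition A.1 to the projections of the other $N'/2$ samples. This gives $\mathbb EW_1(\hat\mu_Q,\mu_x)\le3\varepsilon+o(1)$, and (A.12) finishes the proof. ∎

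## Appendix B. Proof for Theorem 2.4

We first show that, for a law $\mu$ on the unit ball and any pair $(k,H)$ used in Algorithm 1, its output satisfies

$$\mathbb EW_2^2(\hat\mu,\mu)\le C\big(\alpha_k(\mu)^2+\beta_H(\mu)^2+N^{-1/10}\big).\tag{B.1}$$

Constants in this appendix are universal. For such a pair,

$$e^k\le N^{1/40},\qquad m\le D:=\sum_{j\le k}\binom mj\le(e+H/k)^{3k}\le N^{3/40}.$$

*Step 1: a small latent space.* Take $\alpha>\alpha_k(\mu)$ and $\beta>\beta_H(\mu)$. Choose a polynomial $p$ and a set $\mathcal Z$ in the unit ball that achieve these errors. Let $Q(\omega)$ be the point of $\mathcal Z$ nearest to $p(\omega)$, so that $\|p-Q\|_{L^2}\le\alpha+\beta$. Put $\pi_z=\mathbb P(Q=z)$, and discard the points with $\pi_z=0$.

We use the random substitution of [GKR], restricted to the discrete cube. For a standard Gaussian matrix $G$, let $\pi^G$ be the law of $Q(Ga/\sqrt m)$ with $a$ uniform on $\{\pm1\}^m$. Then $\mathbb E\pi^G=\pi$.

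For fixed $a,a'$, the vectors $Ga/\sqrt m$ and $Ga'/\sqrt m$ are standard Gaussian with correlation $\rho=\langle a,a'\rangle/m$. By hypercontractivity [O], both lie in a given set of Gaussian measure $v$ with probability at most $v^{2/(1+|\rho|)}$. Averaging over independent uniform $a,a'$ and using Hölder's inequality,

$$\mathbb E\sum_z\frac{(\pi_z^G)^2}{\pi_z}\le\mathbb E\sum_z\pi_z^{\frac{1-|\rho|}{1+|\rho|}}\le\mathbb Ee^{2H|\rho|}\le2e^{2H^2/m}\le2e^{2k}.$$

For independent $G_1,\dots,G_R$, the average $\bar\pi$ of the $\pi^{G_j}$ therefore satisfies $\mathbb E\chi^2(\bar\pi\|\pi)\le2e^{2k}/R$. On the unit ball, $W_2^2\le4\,\mathrm{TV}\le2\sqrt{\chi^2}$. Hence $\mathbb EW_2^2(\bar\pi,\pi)\le3N^{-1/10}$.

Each $G_ja/\sqrt m$ is standard Gaussian, so replacing $Q$ by $p$ costs at most $\alpha+\beta$ in root mean square. Some choice of the matrices thus gives a map $F(j,a)=p(G_ja/\sqrt m)$ on $\mathcal L$ with

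$$W_2^2(\operatorname{Law}F,\mu)\le\Delta:=C(\alpha^2+\beta^2+N^{-1/10}).$$

*Step 2: one candidate is good.* Couple each $y_i$ with a uniform label $\ell_i\in\mathcal L$ so that $\mathbb E\|y_i-F(\ell_i)\|^2\le\Delta$, independently over $i$.

Consider the functions on $\mathcal L$ that have degree at most $k$ in $a$ for each $j$. This space contains the coordinates of $F$. Its reproducing kernel for the uniform measure is $K$, and $K(\ell,\ell)=RD$. Thus $\hat F=t^{-1}\sum_{i\le t}K(\cdot,\ell_i)y_i$ is unbiased for the orthogonal projection of $y$ onto this space, and

$$\mathbb E\|\hat F-F\|_{L^2(\mathcal L)}^2\le\Delta+RD/t\le C\Delta.$$

The algorithm tries every label sequence. Applying $\Pi_1$ does not increase the distance to $\mu$. Hence $\mathbb E\min_jW_2^2(\lambda_j,\mu)\le C\Delta$.

*Step 3: selection.* The potentials satisfy $u(z)+v(z')\le\|z-z'\|^2\le2\|z-y\|^2+2\|y-z'\|^2$. So, for $z\in\operatorname{supp}\lambda_i$ and $z'\in\operatorname{supp}\lambda_j$,

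$$u(z)-2\|z-y\|^2\le\phi_{ij}(y)\le2\|y-z'\|^2-v(z').$$

Integrating against optimal couplings gives

$$W_2^2(\lambda_i,\lambda_j)-2W_2^2(\lambda_i,\mu)\le\int\phi_{ij}\,d\mu\le2W_2^2(\lambda_j,\mu).\tag{B.2}$$

Let $\Xi$ be the largest absolute difference between an empirical mean in step 4 of the algorithm and the corresponding integral. Each $\phi_{ij}$ has oscillation at most $8$ on the unit ball. Also, $\log M\le CN^{1/2+3/40}\log N$. Hoeffding's inequality, conditionally on the first $t$ samples, gives $\mathbb E\Xi\le CN^{-1/10}$.

Let $\lambda_*$ be a candidate nearest to $\mu$. By (B.2) and the selection rule,

$$W_2^2(\lambda_*,\hat\mu)\le4W_2^2(\lambda_*,\mu)+2\Xi.$$

The triangle inequality proves (B.1).

*Step 4: inputs.* Use the cells of Section A.5 with $1/h=\lfloor N^{1/(4n)}\rfloor$ and $N'=\lceil\sqrt N\rceil$. Condition (2.2) makes $(k,H)$ admissible for Algorithm 1 with $N'$ samples. Combine (B.1), (A.10) and (A.11) with the Lipschitz property of $\alpha_k$ and $\beta_H$. This gives (2.3). ∎

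## Appendix C. Proof for the lower bounds

It suffices to consider fields that do not depend on $x$. Let $\varphi(\omega_1)\in\mathbb R^r$ satisfy $\mathbb E\varphi\varphi^\top=I_r/r$, and put $\Psi=\varphi(\omega_1)\otimes\cdots\otimes\varphi(\omega_k)$. For $A\in\mathbb R^{d\times r^k}$, let $\mu_A$ be the law of $A\Psi$. Its second moment is $\|A\|^2/r^k$.

Let $\mathcal U$ be the set of tensor products of $k$ unit vectors in $\mathbb R^r$, and define

$$\mathcal A=\Big\{A:\ \sup_{u\in\mathcal U}\|Au\|\le2,\quad\|A\|^2\le(1+d^{-1/4})\,r^k\Big\}.$$

**Lemma C.1.** If $d\to\infty$ and $kr\log(5k)=o(d)$, then every estimator based on $N$ samples satisfies

$$\sup_{A\in\mathcal A}\big(\mathbb EW_2^2(\hat\mu,\mu_A)\big)^{1/2}\ge1-\sqrt{2N/r^k}-o(1).$$

*Proof.* We may assume that $\hat\mu$ has second moment at most $16$. Otherwise $\delta_0$ is closer to every $\mu_A$ with $A\in\mathcal A$.

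Put $w^2=20kr\log(5k)$. A product of $1/(2k)$-nets of the unit spheres has at most $(5k)^{kr}$ elements. The supremum of a linear form over $\mathcal U$ is at most twice its maximum over this product. Therefore

$$\mathbb E\sup_{u\in\mathcal U}\langle g,u\rangle^2\le w^2$$

for a standard Gaussian vector $g$.

Give $A$ independent $\mathcal N(0,1/d)$ entries. Chevet's inequality gives $\mathbb E\sup_{u\in\mathcal U}\|Au\|\le1+w/\sqrt d$. By Gaussian concentration and Chebyshev's inequality, $\mathbb P(A\notin\mathcal A)\to0$. Since $\|A\|^2/r^k$ has bounded second moment, this event contributes $o(1)$ to the Bayes risk. It remains to bound the Bayes risk from below.

Let $P$ project onto the span of the $N$ realized latent vectors $\Psi$. Put $B=A(I-P)+A'P$, where $A'$ is an independent copy of $A$. Given the latent vectors, the data depend only on $AP$. Hence $B$ has the law of $A$ and is independent of the data. Moreover,

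$$\mathbb EW_2^2(\mu_A,\mu_B)\le\mathbb E\|A-B\|^2/r^k\le2N/r^k.$$

Fix $\hat\mu$, and let $v^2$ be its second moment. We have $\mathbb E\|\Psi\|^2=1$, and $\Psi$ is a multiple of an element of $\mathcal U$. So every coupling of $\Psi$ with $Z\sim\hat\mu$ satisfies

$$\mathbb E\langle Z,B\Psi\rangle\le\Big(\int\sup_{u\in\mathcal U}\langle z,Bu\rangle^2\,\hat\mu(dz)\Big)^{1/2}.$$

The expectation of the right side over $B$ is at most $vw/\sqrt d$. Thus

$$\mathbb E_BW_2^2(\hat\mu,\mu_B)\ge1+v^2-2vw/\sqrt d\ge1-w^2/d.$$

The triangle inequality finishes the proof. ∎

*Proof of Theorem 2.2, part 1.* Take $\varphi(\omega)=\omega/\sqrt r$ and $r=\lceil(dN^{1/k})^{1/2}\rceil$. Then $r=o(d)$ and $N=o(r^k)$. After scaling by $(1+d^{-1/4})^{-1/2}$, every $\mu_A$ with $A\in\mathcal A$ belongs to $\mathcal F_{k,d}$. Lemma C.1 gives $\liminf\mathcal R_N(\mathcal F_{k,d})\ge1$, and the estimator $\delta_0$ gives the reverse bound. ∎

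*Proof of the lower bound in (3.2).* Take $k=\lceil\sqrt{\log N}\rceil$, $r=\lceil32e^k\rceil$ and $d=r^2$, so that $r^k\ge32N$. Let $\varphi$ be the coordinatewise sine, normalized so that $\mathbb E\varphi\varphi^\top=I_r/r$. Put $f=\tau A\Psi$ with $A\in\mathcal A$, and let $f_j$ be its chaos components.

Distinct coordinates of $\Psi$ remain orthogonal in every chaos, because they are odd in different sets of variables. The Hermite coefficients of the sine decay faster than any exponential. Hence, for an absolute constant $C$,

$$\sup_\omega\|f(\omega)\|\le C^k\tau,\qquad\sum_je^{2j}\|f_j\|_{L^2}^2\le C^{2k}\tau^2.$$

With $\tau=C^{-k}d^{-a}$, the field belongs to $\mathcal G$. Lemma C.1 gives $\mathcal R_N(\mathcal G)\ge\tau^2/2\ge e^{-C'\sqrt{\log N}}$ for large $N$. ∎

*Proof of the lower bound in (3.3).* Take $r=\lfloor d^{1/3}\rfloor$, $k=\lceil\log(32N)/\log r\rceil$ and $\varphi(\omega)=\omega/\|\omega\|$. Then $k\asymp\log N/\log d$ and $kr\log(5k)=o(d)$. For any matrix $M$ and $r\ge3$,

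$$\mathbb E\|\nabla(M\varphi)\|^2=\frac{r-1}{r-2}\,\mathbb E\|M\varphi\|^2\le2\,\mathbb E\|M\varphi\|^2.$$

Apply this in each block. For $A\in\mathcal A$, the map $f=A\Psi/\sqrt{8k}$ satisfies $\|f\|\le1$ and $\mathbb E\|\nabla f\|^2\le1$. Lemma C.1 gives $\mathcal R_N(\mathcal S_d)\ge1/(16k)$ for large $d$. ∎

## References

- [A] T. Austin, *Measure concentration and the weak Pinsker property*, Publ. Math. IHÉS 128 (2018).
- [ABH] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian and Y. Plan, *Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes*, J. ACM 67 (2020).
- [AGL] S. Arora, R. Ge, Y. Liang, T. Ma and Y. Zhang, *Generalization and equilibrium in generative adversarial nets*, ICML 2017.
- [CLL] S. Chen, J. Li and Y. Li, *Learning (very) simple generative models is hard*, arXiv:2205.16003.
- [CLLZ] S. Chen, J. Li, Y. Li and A. R. Zhang, *Learning polynomial transformations*, arXiv:2204.04209.
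- [DMN] A. De, E. Mossel and J. Neeman, *Noise stability is computable and low dimensional*, arXiv:1701.01483.
- [DS] A. De and R. Servedio, *Efficient deterministic approximate counting for low-degree polynomial threshold functions*, STOC 2014.
- [E] R. Eldan, *Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations*, Geom. Funct. Anal. 28 (2018).
- [FG] N. Fournier and A. Guillin, *On the rate of convergence in Wasserstein distance of the empirical measure*, Probab. Theory Related Fields 162 (2015).
- [GE] R. Gruhlke and M. Eigel, *Generative modeling with low-rank Wasserstein polynomial chaos expansions*, arXiv:2203.09358.
- [GKR] B. Ghazi, P. Kamath and P. Raghavendra, *Dimension reduction for polynomials over Gaussian space and applications*, arXiv:1708.03808.
- [HMP] R. Herry, D. Malicet and G. Poly, *Limit distributions for polynomials with independent and identically distributed entries*, arXiv:2412.06749.
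- [HP] U. Haagerup and G. Pisier, *Bounded linear operators between C\*-algebras*, Duke Math. J. 71 (1993).
- [J] C. Jones, *Regularity lemma for Gaussian polynomials*, arXiv:2610.16180.
- [L] J. Lei, *Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces*, Bernoulli 26 (2020).
- [O] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014, Chapter 11.
- [PMK] S. Park, K.-S. Moon and H. Kim, *Minimax rates for conditional generative learning under Wasserstein loss*, arXiv:2610.35490.
- [S] M. Sion, *On general minimax theorems*, Pacific J. Math. 8 (1958).
- [T] M. Talagrand, *Transportation cost for Gaussian and other product measures*, Geom. Funct. Anal. 6 (1996).
- [TY] R. Tang and Y. Yang, *Minimax optimal rates for regression on manifolds and distributions*, arXiv:2506.07504.
- [XS] M. Xia and Q. Shen, *Efficient reconstruction of multidimensional random field models with heterogeneous data using stochastic neural networks*, arXiv:2511.13977.
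- [Y] Y. Yatracos, *Rates of convergence of minimum distance estimators and Kolmogorov's entropy*, Ann. Statist. 13 (1985).
- [YB] Y. Yang and A. Barron, *Information-theoretic determination of minimax rates of convergence*, Ann. Statist. 27 (1999).
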